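# A Short Proof of the Incidental Parameters Bias in Testing for Remaining Cross-section Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis and Reese (2022) expand the CD statistic of Common Correlated Effects residuals into a U-statistic, two bias terms of order $\sqrt T$ and a remainder. We give a short, self-contained proof of this expansion with the same remainder. The proof treats the statistic as the squared length of a sum of unit vectors and needs only elementary moment bounds. It allows $N=O(T^3)$, whereas the original argument uses $N/T^2\to0$. It also shows that the expansion, read without any side conditions, omits a term generated by skewed errors. We identify this term and give a corrected expansion that holds at all relative rates of $N$ and $T$.

## 1 Introduction

Empirical researchers who control for common shocks in a panel often go on to ask whether any cross-section correlation is left. The usual diagnostic is the CD test of Pesaran (2004, 2015). Juodis and Reese (2022), henceforth JR, showed that this diagnostic can diverge in a correctly specified model. The cause is the estimation of period-specific parameters, which are incidental in the sense of Neyman and Scott (1948). The main result of JR, their Theorem 2, quantifies the effect for the Common Correlated Effects (CCE) residuals of Pesaran (2006).

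This paper gives a simpler proof of that theorem. Most of the original proof concerns the estimated error variances. JR linearize each pairwise correlation, multiply out the residual cross-products against the variance estimates, and bound the resulting terms with more than ten auxiliary lemmas. The closest later work that we know is Pesaran and Xie (2023). They obtain an analogous bias formula for principal components residuals, assuming proportional growth of $N$ and $T$, exponential-type tails and bounded inverse moments of the sample variances. Their proof passes through an infeasible scaling and also relies on a long sequence of lemmas.

We make three contributions.

1. We prove the expansion of JR by comparing the lengths of two vectors. The estimated factors enter the variance estimates only through one error bound, so the products just mentioned are never multiplied out. No result of JR is used.
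2. We determine where the expansion holds. JR state no rate condition, but their proof uses $N/T^2\to0$ and treats the factors as having mean zero. For mean-zero factors we obtain exactly their conclusion whenever $N=O(T^3)$. Without these two conditions the printed statement is false in general. We prove this and give a corrected version.
3. The same argument yields their Theorem 1 on two-way fixed effects.

Our starting point, the CD statistic written as a sum of squares, is not new. JR use it for known variances, and Pesaran and Xie (2023, Eq. 22) state it for the feasible statistic. One of our moment bounds uses the projection idea of Hoeffding (1948). Pesaran (2015) already cautions against markedly asymmetric errors in the CD test. Hounyo, Kao and Kim (2026) find a different non-negligible effect of estimated variances on the LM test.

Section 2 describes the statistic and the idea of the proof. Section 3 states the expansions, Section 4 examines their limits, and Section 5 concludes. Appendix A contains the complete proof of the main theorem, and Appendix B proves the additional results.

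**Notation:** $\iota$ is the $T\times1$ vector of ones. $P_D$ is the orthogonal projection on the column space of $D$, and $M_D=I-P_D$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the spectral norm. A bar denotes an average over $i$. Limits are taken as $N,T\to\infty$ jointly. Throughout,
$$
c=\sqrt{\frac{T}{2N(N-1)}},\qquad K=1+\frac NT,\qquad R_{N,T}=N^{-1/2}\vee T^{-1/2}\vee N^{-1}\sqrt T\vee T^{-1}\sqrt N .
$$
For $N,T\ge2$ we have
$$
1\le K\le N,\qquad K/N=N^{-1}+T^{-1},\qquad cK^{3/2}\le 3R_{N,T}. \tag{1}
$$

## 2 The testing problem

Let $\hat\varepsilon_1,\dots,\hat\varepsilon_N$ be $T\times1$ residual vectors. Their sample correlations are $\hat\rho_{ij}=n_i'n_j$, where $n_i=M_\iota\hat\varepsilon_i/\|M_\iota\hat\varepsilon_i\|$. Because the $n_i$ are unit vectors,
$$
CD=\sqrt{\frac{2T}{N(N-1)}}\sum_{i=2}^N\sum_{j=1}^{i-1}\hat\rho_{ij}=c\left(\|s\|^2-N\right),\qquad s=\sum_{i=1}^N n_i . \tag{2}
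$$
This is the statistic as JR define it, and we call it *centred*. Their calculations for the factor model use the *uncentred* version, in which $n_i=\hat\varepsilon_i/\|\hat\varepsilon_i\|$. We treat both at once. If a denominator vanishes, $n_i$ may be any unit vector.

### 2.1 Heuristic discussion of the proof

Suppose for the moment that $N$ and $T$ are of the same order. If error variances and loadings were known, $s$ could be replaced by a vector $v$ that is linear in the errors. Up to a negligible term, the explicit terms in the expansion of JR add up to $c(\|v\|^2-N)$. The theorem therefore says that $\|s\|^2-\|v\|^2=O_P(1)$.

Estimating the variances adds to $v$ a vector $g$, which combines the errors with weights $\sigma_i/\hat\sigma_i-1$. Its length is $O_P(1)$. The only delicate term is $v'g$, for which the bound $\|v\|\|g\|=O_P(\sqrt N)$ is too weak.

We split each weight in two. The first part depends only on the errors of unit $i$, and one variance calculation handles it. The second part contains every effect of estimating the factors, but it is only of order $N^{-1}+T^{-1}$. This is small enough for the Cauchy–Schwarz inequality across units, so its exact form is never needed.

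## 3 Asymptotic Results

### 3.1 Multifactor error structure

The model is
$$
y_i=X_i\beta+F\lambda_i+\varepsilon_i,\qquad X_i=F\Lambda_i+E_i ,
$$
where $F=[f_1,\dots,f_T]'$ is $T\times r$ and $E_i=[e_{i,1},\dots,e_{i,T}]'$ is $T\times m$. As in JR, $\beta$ is known. The CCE residuals are $\hat\varepsilon_i=M_{\hat F}(y_i-X_i\beta)$ with $\hat F=[\bar y,\bar X]$.

**Assumption 1.** $\varepsilon_{i,t}=\sigma_i\eta_{i,t}$. The $\eta_{i,t}$ are iid with mean zero, variance one and finite eighth moment. The $\sigma_i$ are iid in an interval $[\delta,M]\subset(0,\infty)$. The $e_{i,t}$ are independent over $i$ and $t$, with mean zero and covariance matrix $\Sigma$.

**Assumption 2.** $f_t$ is covariance stationary with absolutely summable autocovariances, and $(T^{-1}F'F)^{-1}=O_P(1)$.

**Assumption 3.** Each of the sequences $\lambda_i$ and $\Lambda_i$ is iid with finite fourth moments.

**Assumption 4.** The arrays $\{f_t\}$, $\{\lambda_i,\Lambda_i,\sigma_i\}$, $\{\eta_{i,t}\}$ and $\{e_{i,t}\}$ are mutually independent.

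**Assumption 5.** $[\mathbb E\lambda_i,\mathbb E\Lambda_i]$ has rank $r=m+1$.

These are Assumptions 2–6 of JR, without their higher moment conditions on $f_t$ and $e_{i,t}$. The last clause of Assumption 2 is implicit in JR. They take their factor assumption to give $T^{-1}F'F$ a positive definite limit, and use this to bound $(T^{-1}\hat F'\hat F)^{-1}$.

Put $\kappa=\mathbb E\eta_{i,t}^3$ and
$$
\gamma_i=\sigma_i^{-1}\lambda_i,\qquad \psi_{i,t}'=[\varepsilon_{i,t},e_{i,t}']\,[\bar\lambda,\bar\Lambda]^{-1},\qquad \xi_{i,t}=\sigma_i^{-1}\varepsilon_{i,t}-\bar\gamma'\psi_{i,t}.
$$
Here $\psi_{i,t}$ is the influence function of JR, from whose definition $\beta$ cancels. Their leading term is
$$
L=\sqrt{\frac{2}{TN(N-1)}}\sum_{i=2}^N\sum_{j=1}^{i-1}\sum_{t=1}^T\xi_{i,t}\xi_{j,t}+\sqrt T\,\Phi_1-2\sqrt T\,\Phi_2 ,
$$
where
$$
\Phi_1=\sqrt{\frac{N}{2(N-1)}}\,\frac1{NT}\sum_{i,t}(\bar\gamma'\psi_{i,t})^2,\qquad
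\Phi_2=\sqrt{\frac{N}{2(N-1)}}\,\frac1{NT}\sum_{i,t}\bar\gamma'\psi_{i,t}\,\sigma_i^{-1}\varepsilon_{i,t}.
$$

**Theorem 1** (Theorem 2 of JR). *Under Assumptions 1–5,*
$$
CD=L+O_P(R_{N,T}) \tag{3}
$$
*in each of the following cases:*

1. *$\mathbb Ef_t=0$ and $N=O(T^3)$;*
2. *$\kappa=0$ and $N=O(T^3)$;*
3. *$N=O(T)$.*

*In cases 2 and 3 the same holds for the uncentred statistic.*

Case 1 contains the setting in which JR work. The condition $N=O(T^3)$ holds whenever the remainder tends to zero. Indeed, it is equivalent to $R_{N,T}=O(\sqrt T)$, which says that the remainder is of no larger order than the bias terms.

Theorem 1 follows from an expansion that needs none of these side conditions. Let $A=M_\iota M_{\hat F}$ for the centred statistic and $A=M_{\hat F}$ for the uncentred one.

**Proposition 1.** *Under Assumptions 1–5, at any relative rate of $N$ and $T$,*
$$
CD=L+c\,\|a+\nu\|^2+O_P(R_{N,T}),\qquad a=-\frac{\kappa N}{2T^{3/2}}\,A\iota ,
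$$
*for a random vector $\nu$ with $\|\nu\|^2=O_P(K+K^3/N)$.*

### 3.2 Two-way error component structure

Now let $y_i=X_i\beta+\tau+\iota\alpha_i+\varepsilon_i$ with $\beta$ known. The two-way fixed effects residuals are $M_\iota(\varepsilon_i-\bar\varepsilon)$. Define $L$ as above with $\lambda_i=1$ and $\psi_{i,t}=\varepsilon_{i,t}$, and put $\Xi=\Phi_1-2\Phi_2$.

**Corollary 1** (Theorem 1 of JR). *Let $\varepsilon_{i,t}$ satisfy Assumption 1, with $\{\sigma_i\}$ independent of $\{\eta_{i,t}\}$. Then (3) holds whenever $N=O(T^3)$. If $\sqrt T/N\to0$ and $\sqrt N/T\to0$, then*
$$
CD-\sqrt T\,\Xi\to_d N(0,\Omega),\qquad \Omega=\left(\mathbb E\left[(1-\sigma_i\mathbb E[\sigma_i^{-1}])^2\right]\right)^2 .
$$

## 4 The role of skewness

When $\kappa\neq0$, an error is correlated with the variance estimate that scales it. The scaled errors then acquire a small mean that is common to all units. The vector $a$ is the sum of these means after projection. Its contribution arises from products of the variance estimation errors of two different units, which the first-order expansion in JR leaves out. The next result shows that neither condition in case 1 of Theorem 1 can be dropped.

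**Proposition 2.** *Let Assumptions 1–5 hold with $\kappa\ne0$.*

*(a) Let $f_t$ be iid, put $\pi=(\mathbb Ef_t)'(\mathbb Ef_tf_t')^{-1}(\mathbb Ef_t)$, and suppose $\pi<1$. If $N/T\to\infty$, then*
$$
\frac{T^{3/2}}N\,(CD-L)\to_p\frac{\kappa^2}{4\sqrt2}\times\begin{cases}\pi(1-\pi)&\text{for the centred statistic,}\\ 1-\pi&\text{for the uncentred statistic.}\end{cases}
$$
*Hence (3) fails for the uncentred statistic, and it fails for the centred one if $\mathbb Ef_t\neq0$.*

*(b) If $N/T^3\to\infty$, there is a mean-zero Gaussian factor process for which (3) fails for the centred statistic.*

The condition $\pi<1$ holds whenever $f_t$ has a positive definite covariance matrix. The failure in part (a) can be severe: if $N$ is of order $T^{7/4}$, then $R_{N,T}\to0$ while $CD-L$ diverges.

## 5 Conclusion

The expansion of JR follows from expanding one squared norm. Factor estimation and variance estimation can be handled separately, because the first affects the second only at order $N^{-1}+T^{-1}$. The argument confirms the incidental parameters bias that JR found. It also reveals a further term, which matters when errors are skewed and $N$ is large relative to $T$.

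## References

Hoeffding, W. (1948): "A Class of Statistics with Asymptotically Normal Distribution," *Annals of Mathematical Statistics*, 19, 293–325.

Hounyo, U., C. Kao, and M. S. Kim (2026): "A High-Dimensional LM Test for Cross-Sectional Independence with Serially Correlated Data," arXiv:2611.02308.

Juodis, A. and S. Reese (2022): "The Incidental Parameters Problem in Testing for Remaining Cross-Section Correlation," *Journal of Business and Economic Statistics*, 40, 1191–1203. arXiv:1810.03715. We refer to the version with the Supplementary Appendix of January 2021.

Neyman, J. and E. L. Scott (1948): "Consistent Estimates Based on Partially Consistent Observations," *Econometrica*, 16, 1–32.

Pesaran, M. H. (2004): "General Diagnostic Tests for Cross Section Dependence in Panels," CESifo Working Paper 1229.

Pesaran, M. H. (2006): "Estimation and Inference in Large Heterogeneous Panels with a Multifactor Error Structure," *Econometrica*, 74, 967–1012.

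Pesaran, M. H. (2015): "Testing Weak Cross-Sectional Dependence in Large Panels," *Econometric Reviews*, 34, 1089–1117.

Pesaran, M. H. and Y. Xie (2023): "A Bias-Corrected CD Test for Error Cross-Sectional Dependence in Panel Data Models with Latent Factors," arXiv:2109.00408, version of April 2023.

# Appendix

## A Proofs

### A.1 Notation

Let $\mathbb E_*$ denote expectation given the factors, the loadings and the $\sigma_i$. By the conditional Markov inequality, a nonnegative variable has at most the stochastic order of its $\mathbb E_*$-mean. The letter $C$ denotes constants that do not depend on $i$, $N$ or $T$.

By the law of large numbers and Assumption 5, $[\bar\lambda,\bar\Lambda]$ is invertible with probability tending to one, and its inverse is $O_P(1)$. Define
$$
z_i=\frac{\varepsilon_i}{\sigma_i\sqrt T},\qquad G=\frac{[\bar\varepsilon,\bar E]\,[\bar\lambda,\bar\Lambda]^{-1}}{\sqrt T},\qquad b_i=z_i-G\gamma_i,\qquad v=\sum_{i=1}^N b_i .
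$$
Put $Z=[z_1,\dots,z_N]$, $\Gamma=[\gamma_1,\dots,\gamma_N]'$ and $B=[b_1,\dots,b_N]=Z-G\Gamma'$.

The matrix $F_1=T^{-1/2}F+G$ has the same column space as $\hat F$. Hence $M_{\hat F}F=-\sqrt T M_{\hat F}G$, which gives $\hat\varepsilon_i=\sigma_i\sqrt T M_{\hat F}b_i$. Therefore
$$
Ab_i=\sqrt{q_i}\,n_i,\qquad q_i=\|Ab_i\|^2 . \tag{A.1}
$$
The variance ratio $q_i$ will be compared with $\|z_i\|^2$. Put
$$
p_i=\|z_i\|^2-1,\qquad \Delta_i=\left|q_i-\|z_i\|^2\right|+p_i^2,\qquad \mu=\mathbb E[p_iz_i]=\kappa T^{-3/2}\iota .
$$
Dropping the index $i$ from a scalar denotes the corresponding $N\times1$ vector.

All cross-section sums of errors are collected in the $T\times(m+2)$ matrix
$$
W=N^{-1/2}\sum_{j=1}^N\left[z_j,\ \sigma_jz_j,\ T^{-1/2}E_j\right].
$$
Let $J$ be $[\bar\lambda,\bar\Lambda]^{-1}$ with a zero row added on top, and let $\ell=(1,0,\dots,0)'-J\bar\gamma$. Both are $O_P(1)$, and
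$$
G=N^{-1/2}WJ,\qquad v=N^{1/2}W\ell . \tag{A.2}
$$
Finally, put $H=T^{-1/2}[F,\iota]$ and $Q=I-A'A$. Since $\|A\|_{op}\le1$, we have $0\preceq Q\preceq I$. The assumptions, (A.2) and $\mathbb E_*\|W\|^2\le C$ give
$$
\|H\|,\ \|W\|=O_P(1),\qquad \|G\|=O_P(N^{-1/2}),\qquad \|\Gamma\|,\ \|v\|=O_P(N^{1/2}). \tag{A.3}
$$

### A.2 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** We use the three lemmas of Section A.3.

*Step 1: Reduction to two lengths.* The first term of $L$ equals $(c/T)\sum_t\sum_{i\ne j}\xi_{i,t}\xi_{j,t}$. The other two add up to $(c/T)\sum_{i,t}(\xi_{i,t}^2-\eta_{i,t}^2)$. Since the $t$-th entry of $v$ is $T^{-1/2}\sum_i\xi_{i,t}$, this gives $L=c(\|v\|^2-N-\sum_ip_i)$. By (2),
$$
CD-L=c\Big(\|s\|^2-\|v\|^2+\sum_ip_i\Big).
$$
Lemma 1(d) gives $\sum_ip_i=O_P(K^{1/2})$. In view of (1), it remains to show that
$$
\|s\|^2-\|v\|^2=\|a+\nu\|^2+O_P(K^{3/2}). \tag{A.4}
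$$

*Step 2: The weights.* For $q\ge0$ let $\varphi(q)=(q\vee\frac14)^{-1/2}-1$. This function is Lipschitz with constant 4, and
$$
\left|\varphi(q)+\tfrac12(q-1)\right|\le12(q-1)^2 .
$$
The inequality follows from Taylor's theorem for $q\geq\frac14$, and from $\varphi(q)=1$ otherwise. Put $d_i=\varphi(q_i)$. Comparing $d_i$ with $\varphi(\|z_i\|^2)$ and using Lemma 3, we obtain
$$
d=-\tfrac12p+\theta,\qquad \|\theta\|\le12\|\Delta\|=O_P(K/\sqrt N). \tag{A.5}
$$

By (A.1), $n_i-(1+d_i)Ab_i$ is zero if $q_i\ge\frac14$ and has length at most one otherwise. In the latter case
$$
\tfrac34<\left|q_i-\|z_i\|^2\right|+|p_i|\le\Delta_i+\tfrac14 ,
$$
so there are at most $4\|\Delta\|^2$ such units. Summing over $i$ gives
$$
s=A(v+g)+w,\qquad g=Bd,\qquad \|w\|\le4\|\Delta\|^2=O_P(K^2/N). \tag{A.6}
$$

*Step 3: Two bounds on $g$.* By (A.5),
$$
g=-\tfrac12Zp+\tfrac12G\Gamma'p+B\theta .
$$
Since $\|G\Gamma'\|=O_P(1)$, parts (b)–(d) of Lemma 1 give
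$$
\|W'B\|^2=O_P(K),\qquad \|B\|_{op}^2=O_P(K+\sqrt N),\qquad \|G\Gamma'p\|^2=O_P(K/N).
$$
In particular $\|B\theta\|^2=O_P(K^3/N+K^2/\sqrt N)$, where $2K^2/\sqrt N\le K+K^3/N$. Together with Lemma 1(d), this yields
$$
\left\|g+\tfrac12N\mu\right\|^2=O_P(K+K^3/N). \tag{A.7}
$$
Because $K\le N$ and $N\|\mu\|\le|\kappa|K$, it follows that $\|g\|=O_P(K)$.

Next, (A.2), (A.5) and Lemma 1(e) give
$$
|v'g|\le\sqrt N\,\|\ell\|\Big(\|W'Zp\|+\|W\|\,\|G\Gamma'p\|+\|W'B\|\,\|\theta\|\Big)=O_P(K^{3/2}). \tag{A.8}
$$

*Step 4: Expanding the square.* From (A.6) and $A'A=I-Q$,
$$
\|s\|^2-\|v\|^2=\|Ag+w\|^2+2v'g-v'Qv-2v'Qg+2(Av)'w .
$$
Lemma 2, (A.2) and Lemma 1(b) give $v'Qv=O_P(N/T+1)=O_P(K)$. Moreover,
$$
|v'Qg|\le(v'Qv)^{1/2}\|g\|=O_P(K^{3/2}),\qquad |(Av)'w|\le\|v\|\,\|w\|=O_P(K^2/\sqrt N).
$$
By (A.8) and $K\le N$, every term after the first is therefore $O_P(K^{3/2})$.

Finally, $a=-\frac12NA\mu$, so $Ag+w=a+\nu$ with $\nu=A(g+\frac12N\mu)+w$. By (A.6), (A.7) and $K\le N$, we have $\|\nu\|^2=O_P(K+K^3/N)$. This proves (A.4). ∎

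**Proof of Theorem 1.** By Proposition 1 and (1), it suffices to show that $\|\nu\|^2$ and $\|a\|^2$ are $O_P(K^{3/2})$. In all three cases $N=O(T^3)$. Hence $K^{3/2}=O(N)$ and $K^3/N=O(K^{3/2})$, which settles $\nu$.

In case 2 we have $a=0$. In case 3 we have $\|a\|\le|\kappa|N/T=O(1)$. In case 1,
$$
F_1'\iota=T^{-1/2}\sum_tf_t+G'\iota=O_P(1),
$$
because the $f_t$ have mean zero and summable autocovariances, and $G'\iota=O_P(N^{-1/2})$ by (A.2) and Lemma 1(b). Since $A\iota=-M_\iota P_{\hat F}\iota$, Lemma 2 gives $\|A\iota\|=O_P(1)$. Thus $\|a\|^2=O_P(N^2/T^3)=O_P(K^3/N)$. ∎

### A.3 Auxiliary lemmas

**Lemma 1.** *Under Assumptions 1–5:*

*(a) $\mathbb Ep_i^2\le C/T$, $\ \mathbb Ep_i^4\le C/T^2$ and $\mathbb E_*\|H'z_i\|^4\le C\|H\|^4/T^2$;*

*(b) $\|H'W\|^2=O_P(1/T)$ and $\mathbb E_*\|W'z_i\|^2\le CK/N$;*

*(c) $\|Z\|_{op}^2=O_P(K+\sqrt N)$;*

*(d) $(\sum_ip_i)^2$, $\ \|\Gamma'p\|^2$ and $\|Zp-N\mu\|^2$ are $O_P(K)$;*

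*(e) $\|W'Zp\|^2=O_P(K^3/N)$.*

**Proof.** (a) For iid centred variables $Y_t$ and constants $h_t$, expanding the power gives
$$
\mathbb E\Big(\sum_th_tY_t\Big)^4\le3\Big(\sum_th_t^2\Big)^2\,\mathbb EY_1^4 .
$$
Apply this with $Y_t=\eta_{i,t}^2-1$ and $h_t=1/T$, and with $Y_t=\eta_{i,t}$ and each column of $H/\sqrt T$. Also, $\mathbb Ep_i^2\le(\mathbb Ep_i^4)^{1/2}$.

(b) A column of $W$ has the form $\omega=N^{-1/2}\sum_j\omega_j$, where $\omega_j$ is $z_j$, $\sigma_jz_j$ or a column of $E_j/\sqrt T$. Conditionally, the pairs $(z_j,\omega_j)$ are independent over $j$, with
$$
\mathbb E_*\omega_j=0,\qquad \mathbb E_*\omega_j\omega_j'\preceq(C/T)I . \tag{A.9}
$$
The same covariance bound holds for $\omega$, so $\mathbb E_*\|H'\omega\|^2\le C\|H\|^2/T$.

The product $z_i'\omega_i$ either equals $1+p_i$ or $\sigma_i(1+p_i)$, or is centred given $z_i$ with variance at most $C(1+p_i)/T$. In each case (a) gives
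$$
\mathbb E_*(z_i'\omega_i)^2\le C,\qquad |\mathbb E_*\,p_iz_i'\omega_i|\le C/T,\qquad \mathbb E_*(p_iz_i'\omega_i)^2\le C/T . \tag{A.10}
$$
For fixed $i$, the terms $z_i'\omega_j$ are orthogonal over $j$. Those with $j\ne i$ have second moment at most $C/T$ by (A.9). Hence $\mathbb E_*(z_i'\omega)^2\le C(1+N/T)/N$.

(c) The matrix $ZZ'-(N/T)I$ has $T^2$ centred entries, each of variance at most $CN/T^2$. Therefore
$$
\|Z\|_{op}^2\le N/T+\|ZZ'-(N/T)I\|=N/T+O_P(\sqrt N).
$$

(d) Each quantity is the squared norm of a sum of conditionally independent centred terms. By (a), their second moments are at most $C/T$, $C\|\gamma_i\|^2/T$ and $\mathbb E[p_i^2(1+p_i)]\le C/T$, respectively.

(e) For a column $\omega$ of $W$,
$$
\sqrt N\,\omega'Zp=\sum_ip_iz_i'\omega_i+\sum_{i\ne j}(p_iz_i-\mu)'\omega_j+(N-1)\sum_j\mu'\omega_j .
$$
We bound the conditional second moment of each of the three terms.

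- The first has independent summands, so (A.10) gives the bound $C(N^2/T^2+N/T)$.
- In the second, summands with different unordered pairs $\{i,j\}$ are orthogonal, because some index then occurs only once and its factor is centred. Each summand has second moment at most $C/T^2$, by (A.9) and the proof of (d). This gives the bound $CN^2/T^2$.
- For the third, (A.9) and $\|\mu\|^2=\kappa^2/T^2$ give the bound $CN^3/T^3$.

All three bounds are at most $CK^3$. ∎

**Lemma 2.** *Let $\varsigma$ be the smallest singular value of $F_1$, and put $\zeta=2+6\varsigma^{-2}(1+N\|G\|^2)$. Then $\varsigma^{-1}$ and $\zeta$ are $O_P(1)$, and for all $x\in\mathbb R^T$,*
$$
\|P_{\hat F}x\|\le\varsigma^{-1}\|F_1'x\|,\qquad x'Qx\le\zeta\left(\|H'x\|^2+\|x\|^2/N\right).
$$

**Proof.** The smallest singular values of $F_1$ and $T^{-1/2}F$ differ by at most $\|G\|$. The stated orders therefore follow from Assumption 2 and (A.3). The first inequality holds because $P_{\hat F}=F_1(F_1'F_1)^{-1}F_1'$. For either choice of $A$,
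$$
x'Qx=\|x\|^2-\|Ax\|^2\le\|P_{\hat F}x\|^2+\|P_\iota(x-P_{\hat F}x)\|^2\le3\|P_{\hat F}x\|^2+2\|H'x\|^2 .
$$
Now use the first inequality and $\|F_1'x\|^2\le2\|H'x\|^2+2\|G\|^2\|x\|^2$. ∎

**Lemma 3.** *Under Assumptions 1–5, $\|\Delta\|^2=O_P(K^2/N)$.*

**Proof.** We have $q_i=\|b_i\|^2-b_i'Qb_i$ and $0\le b_i'Qb_i\le2z_i'Qz_i+2\|G\gamma_i\|^2$. Hence
$$
\left|q_i-\|z_i\|^2\right|\le2|z_i'G\gamma_i|+3\|G\gamma_i\|^2+2z_i'Qz_i .
$$
By (A.2) and Lemma 2, $\Delta_i\le\zeta_1D_i$, where $\zeta_1=2\|J\|+3N\|G\|^2+2\zeta=O_P(1)$ does not depend on $i$ and
$$
D_i=\frac{\|\gamma_i\|\,\|W'z_i\|}{\sqrt N}+\frac{\|\gamma_i\|^2+\|z_i\|^2}N+\|H'z_i\|^2+p_i^2 .
$$
Parts (a) and (b) of Lemma 1, together with (1), give
$$
\mathbb E_*D_i^2\le C\left(1+\|\gamma_i\|^4+\|H\|^4\right)K^2/N^2 .
$$
Sum over $i$ and use $\sum_i\|\gamma_i\|^4=O_P(N)$. ∎

## B Proofs of the additional results

**Proof of Corollary 1.** Set $A=M_\iota$, $G=\bar\varepsilon/\sqrt T$, $\gamma_i=\sigma_i^{-1}$ and $H=\iota/\sqrt T$, and keep only the first two columns of $W$. Then (A.1)–(A.3) hold with $J=(0,1)'$. Since $Q=HH'$, the bound on $x'Qx$ in Lemma 2 holds with $\zeta=1$. The proofs of Lemma 1, Lemma 3 and Proposition 1 use nothing else about the factor model. As $A\iota=0$, we have $a=0$, and (3) follows for $N=O(T^3)$ as in Theorem 1.

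For the limit law, write $L-\sqrt T\,\Xi=\sum_tU_t$, where
$$
U_t=\frac cT\Big[\Big(\sum_i\xi_{i,t}\Big)^2-\sum_i\xi_{i,t}^2\Big],\qquad \xi_{i,t}=h_i\eta_{i,t},\qquad h_i=1-\sigma_i\overline{\sigma^{-1}} .
$$
Given the $\sigma_i$, the $U_t$ are iid and centred, and
$$
\sum_t\mathbb E_*U_t^2=\frac1{N(N-1)}\sum_{i\ne j}h_i^2h_j^2\to\Omega\quad\text{almost surely.}
$$
The $h_i$ are bounded, and each index in a nonzero term of $\mathbb E_*(\sum_i\xi_{i,t})^8$ occurs at least twice. This moment is therefore at most $CN^4$, as is $\mathbb E_*(\sum_i\xi_{i,t}^2)^4$. Hence $\sum_t\mathbb E_*U_t^4\le C/T$.

Lyapunov's central limit theorem, or Chebyshev's inequality if $\Omega=0$, gives the limit conditionally. Dominated convergence removes the conditioning. Under the stated rates $R_{N,T}\to0$, which completes the proof. ∎

**Proof of Proposition 2.** In both parts $K\sim N/T$, and $R_{N,T}=\sqrt N/T$ eventually. Put
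$$
S=\iota'P_{\hat F}\iota=\iota'F_1(F_1'F_1)^{-1}F_1'\iota .
$$
Then $\|A\iota\|^2$ equals $S-S^2/T$ for the centred statistic and $T-S$ for the uncentred one.

(a) The law of large numbers and $\|G\|\to_p0$ give $S/T\to_p\pi$. Hence $\|a\|^2/K^2$ converges in probability to $\kappa^2\pi(1-\pi)/4$ or $\kappa^2(1-\pi)/4$, respectively. Also,
$$
\|\nu\|^2=o_P(K^2),\qquad cK^2\sim\frac{N}{\sqrt2\,T^{3/2}},\qquad R_{N,T}=o(NT^{-3/2}).
$$
The claim follows from Proposition 1.

(b) Let the components of $f_t$ be independent stationary Gaussian AR(1) processes with mean zero, unit variance and coefficient $\vartheta\in[0,1)$. For every $\vartheta$ we have $T^{-1}F'F\to_pI$, so $\|H\|^2\to_pr+1$ and $\varsigma\to_p1$.

In Appendix A the factors enter the bound on $\nu$ only through Lemma 3, and there only through $\|H\|$ and $\varsigma$. Moreover, $K+K^3/N=O(N^2/T^3)$ in the present case. Thus there is a constant $C_0>0$, not depending on $\vartheta$, such that
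$$
\limsup\,\Pr\left(\|\nu\|>C_0NT^{-3/2}\right)\le\tfrac14 .
$$

On the other hand, $F_1'\iota=T^{-1/2}\sum_tf_t+o_P(1)$. Hence $S$ and $\|A\iota\|^2$ converge in distribution to $\frac{1+\vartheta}{1-\vartheta}\chi_r^2$. Choose $\vartheta$ so close to one that
$$
\liminf\,\Pr\left(\|a\|>2C_0NT^{-3/2}\right)\ge\tfrac34 .
$$
With probability at least $\frac12-o(1)$, we then have $c\|a+\nu\|^2\ge C_0^2NT^{-5/2}/\sqrt2$. Since $NT^{-5/2}/R_{N,T}=(N/T^3)^{1/2}\to\infty$, Proposition 1 rules out (3). ∎
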